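# Distributed Parameter Estimation with Imperfect Communication: Identifiable Models, Exact Conditions, and Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper considers estimation of a static parameter in $\mathbb R^M$ by sensors with nonlinear observations, random link failures, and quantized, noisy communication. Kar, Moura, and Ramanan proved that their consensus+innovations algorithm $\mathcal{NLU}$ is consistent for separably estimable models, given more than two moments and well separated, square-summable weights. They left its convergence rate open. We sharpen each hypothesis and determine the rate. Every locally Lipschitz model identified by the sensors' marginal laws is separably estimable with $2M+1$ bounded statistics, and this number is optimal. We give necessary and sufficient conditions on weights and moments for almost sure convergence at each polynomial rate, and a consistency criterion for arbitrary consensus weights. We also prove asymptotic normality. Over all deterministic weights with divergent innovation sum, the best mean-square error of the iterates is of order $i^{-1/2}$, with a constant that we compute. A local extrapolation of the iterates reduces it to order $1/i$, up to logarithms, with no further communication.

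## I. Introduction

### A. Background and Motivation

A network of $N$ sensors observes a static parameter $\theta^*$. No sensor need be able to identify $\theta^*$ alone, links fail at random, and messages are quantized. Kar, Moura, and Ramanan [1] treated this problem for *separably estimable* models, in which the network average of the means of certain local statistics determines the parameter. Their algorithm $\mathcal{NLU}$ averages these statistics with innovation weights $\alpha_i=a/(i+1)^{\tau_1}$ and consensus weights $\beta_i=b/(i+1)^{\tau_2}$. Their main theorem gives almost sure and mean-square convergence at every sensor, under a moment condition of order $2+\epsilon_1$, when
$$\tfrac12<\tau_1,\tau_2\le1,\qquad \tau_1>\tau_2+\tfrac1{2+\epsilon_1},\qquad 2\tau_2>\tau_1.\tag{1}$$

This leaves three questions: i) *models*: which models are separably estimable; ii) *conditions*: which weights and moments are really needed; and iii) *rate*: how fast the algorithm converges. The last is posed as an open problem in the conclusion of [1]. We answer all three, and we allow additive channel noise on top of quantization.

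**Models.** If the characteristic functions of the observations are locally Lipschitz in $\theta$, separable estimability is equivalent to identifiability from the sensors' marginal laws (Theorem 2). Bounded statistics of dimension $2M+1$ suffice, whatever the size of the network. Hence $\mathcal{NLU}$ is consistent for all such models, with no moment assumption on the observations (Theorem 6).

**Conditions.** Let $J$ denote the statistics and $w$ the channel noise. Outside degenerate cases, the error is almost surely $o(i^{-\delta})$ if and only if
$$\delta<\tau_1-\tau_2,\qquad \delta<\tau_2-\tfrac{\tau_1}2,\qquad \mathbb E\|J\|^{1/(\tau_1-\delta)}<\infty,\qquad \mathbb E\|w\|^{1/(\tau_2-\delta)}<\infty\tag{2}$$
(Theorem 5). The case $\delta=0$ replaces (1) by $\tau_2<\tau_1<2\tau_2$. For $\tau_1=1$ it asks only for a first moment of $J$. Theorem 7 gives the exact criterion for arbitrary consensus weights.

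**Rate.** Theorem 11 gives the limit law. Theorem 12 finds the smallest possible value of $\limsup\sqrt i\cdot\mathrm{MSE}$ over weight sequences. Theorem 13 shows that a sensor attains mean-square error $O((\log i)^{2+2\eta}/i)$, for any $\eta>0$, by combining two of its own iterates.

**Brief comment on the literature.** The later consensus+innovations estimators [2]–[4] are asymptotically efficient or order optimal, but they use noiseless links and linear, exponential family, or monotone regression models. Heavy-tailed sensing and channel noise is treated in [5], [6], for linear models on a static graph with symmetric noise. We require neither linearity nor symmetry.

The closest rate result is that of Reisizadeh, Touri, and Mohajer [7]. For the analogous two time-scale gradient method they prove an $O(i^{-1/2})$ mean-square upper bound with the exponents $(1,3/4)$. That order and those exponents are theirs. We add the limit law, the exact constant, and the converse over general weight sequences. Other recursions are $\sqrt i$-consistent on noisy links, such as $\mathcal{LU}$ of [1] and the primal–dual method of [8], which exchanges a second variable. Theorem 12 is therefore a limit on $\mathcal{NLU}$, not on the channel. For single time-scale stochastic approximation, the relation between moments, step sizes, and almost sure convergence is studied in [9], [10].

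Several of our tools are adapted from earlier work. The dimension count in Theorem 2 is the Whitney–Mañé argument [11], in the randomized form of [12]. Related counts for analytic and smooth models appear in [13], [14]. Lemma 8 uses the noise condition of Kushner and Clark [15]. Lemma 9 draws on Prokhorov's criterion for the strong law [16] and on Montgomery-Smith's estimate for Rademacher sums [17]. Lemma 10 is a delayed-sum law of the type in [18]. Richardson extrapolation is applied along the iteration index in [19], and across two step sizes of decentralized gradient descent in [20].

Section II treats observation models. Section III treats almost sure convergence, and Section IV treats asymptotic normality and optimal weights. Section V concludes. The Appendices prove three lemmas.

### B. Notation

**Preliminaries.** For $v=(v_1,\dots,v_N)\in\mathbb R^{Nd}$, put $v_{\rm avg}=N^{-1}\sum_nv_n$ and $v_\perp=v-\mathbf 1\otimes v_{\rm avg}$. A graph Laplacian $L$ acts on $\mathbb R^{Nd}$ as $L\otimes I_d$. The pseudoinverse of $A$ is $A^+$. The parameter set $\mathcal U\subset\mathbb R^M$ is open. We fix nonempty compact sets $K_k\subset\operatorname{int}K_{k+1}$ with union $\mathcal U$. The standard martingale inequalities and limit theorems we use are in [21].

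**Clocks.** A *clock* is an eventually nonnegative sequence $c$ with $c_i\to0$ and $\sum c_i=\infty$. For a finite interval $I$ of integers, write $c(I)=\sum_{k\in I}c_k$. The *blocks* $\mathcal B_1,\mathcal B_2,\dots$ of a clock are consecutive intervals, each ending as soon as its $c$-mass reaches $1$.

For $c\ge0$, a sequence $e$ is *$c$-negligible* if $\sum_{k\in I_j}e(k)\to0$ for all intervals $I_j$ with $\min I_j\to\infty$ and $\sup_jc(I_j)<\infty$. For a clock, this holds exactly when the largest partial sum of $e$ within $\mathcal B_j$ tends to zero. If $\alpha\ge0$ is $\beta$-negligible, or if $\alpha_i=O(\beta_i)$, then every $\alpha$-negligible sequence is $\beta$-negligible.

We use two standard forms of Chung's lemma, for a clock $c$, a constant $\lambda>0$, and $r_i\ge0$:

- **(C.1)** If $r_{i+1}=(1-(\lambda+o(1))c_i)r_i+(C+o(1))c_i$, then $r_i\to C/\lambda$.
- **(C.2)** If $r_{i+1}\le(1-\lambda c_i)r_i+O(c_it_i)$, where $t_i>0$ and $t_{i+1}/t_i=1+o(c_i)$, then $r_i=O(t_i)$.

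**Dithered quantization.** To send $y\in\mathbb R^d$, a sensor adds a dither uniform on $[-\Delta/2,\Delta/2)^d$ and rounds to $\Delta\mathbb Z^d$. We cover both the receiver that subtracts the dither and the one that does not. In either case the error is bounded and has mean zero, and its covariance $\Sigma(y)$ is diagonal, bounded, and continuous. With subtraction, $\Sigma(y)=(\Delta^2/12)I_d$. Without it, the diagonal entries are $\Delta^2f(1-f)$, where $f$ is the fractional part of the corresponding coordinate of $y/\Delta$.

## II. Nonlinear Observation Models

### A. Separable Estimability and Identifiability

At time $i$, sensor $n$ observes $z_n(i)\in\mathbb R^{M_n}$. The vectors $z(i)=(z_1(i),\dots,z_N(i))$ are i.i.d., with arbitrary dependence across sensors.

**Definition 1 (Separably estimable [1]).** The model is separably estimable in dimension $d$ if there are integrable statistics $g_n:\mathbb R^{M_n}\to\mathbb R^d$ such that
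$$h(\theta)=\frac1N\sum_{n=1}^N\mathbb E_\theta\,g_n(z_n)$$
is continuous and injective on $\mathcal U$.

Call the model *marginally identifiable* if the $N$ laws of $z_1,\dots,z_N$ together determine $\theta$. Call it *locally Lipschitz* if the characteristic function $\varphi_n(\theta,t)$ of $z_n$ is locally Lipschitz in $\theta$ for each fixed $n$ and $t$. No uniformity in $t$ is required.

**Theorem 2 (Identifiability suffices).** For a locally Lipschitz model, the following are equivalent:

1. The model is separably estimable.
2. It is marginally identifiable.
3. It is separably estimable in dimension $2M+1$, with bounded continuous $g_n$.

Suppose further that each $\varphi_n(\cdot,t)$ is $C^2$, and that for every $\theta$ and $v\ne0$ some $D_\theta\varphi_n(\theta,t)v$ is nonzero. Then in 3 the Jacobian of $h$ can be taken to have rank $M$ everywhere.

For every $M$, there is a smooth marginally identifiable model that is not separably estimable in dimension $2M$.

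*Proof.* The implications $3\Rightarrow1\Rightarrow2$ are immediate. Assume 2. Enumerate as $T_k$ the functions $\cos(t^Tz_n)$ and $\sin(t^Tz_n)$ with $t$ rational. Let $n_k$ be the sensor of $T_k$, and put $f_k(\theta)=\mathbb E_\theta T_k$. The $f_k$ are locally Lipschitz and separate the points of $\mathcal U$.

Choose $0<c_k\le2^{-k}$ so that $c_kf_k$ is $2^{-k}$-Lipschitz on $K_k$. Draw $\omega_k$ independently and uniformly from $[0,1]^{2M+1}$, and set
$$g_n=\sum_{k:\,n_k=n}c_k\omega_kT_k,\qquad\text{so that}\qquad Nh=\sum_kc_k\omega_kf_k .$$
The $g_n$ are bounded and continuous. The second series and all its subseries are locally Lipschitz.

Put $F_k(\theta,\theta')=f_k(\theta)-f_k(\theta')$. Let $\mathcal Z_k$ be the set of $\omega$ for which $h(\theta)=h(\theta')$ at some pair with $F_k\neq0$. It is the projection of a $\sigma$-compact set, so it is measurable. Fix all $\omega_l$ with $l\ne k$. Then $\omega\in\mathcal Z_k$ only if $\omega_k$ lies in the image of the open set $\{F_k\ne0\}\subset\mathbb R^{2M}$ under the locally Lipschitz map
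$$-(c_kF_k)^{-1}\sum_{l\ne k}c_l\omega_lF_l .$$
This image is Lebesgue null in $\mathbb R^{2M+1}$. By Fubini's theorem every $\mathcal Z_k$ is null, so $h$ is injective for almost every draw.

For the rank statement, add countably many sines and cosines so that the open sets $\{(\theta,v):Df_k(\theta)v\neq0\}$ cover $\mathcal U\times(\mathbb R^M\setminus\{0\})$. Decrease $c_k$ so that, on $K_k$, $c_kDf_k$ is also $2^{-k}$-Lipschitz and bounded by $2^{-k}$. The same argument with $F_k(\theta,v)=Df_k(\theta)v$ shows that, for almost every draw, $Dh(\theta)v\ne0$ for all $\theta$ and all $v\neq0$.

For the lower bound, let $D=2M+1$. For each $j\le D$, list the coordinates of $\mathbb R^D$ as two groups of $M$ followed by coordinate $j$. Consider the pair of cubes
$$\{(x,0,0):x\in(-2,2)^M\},\qquad\{(0,x,1):x\in(-2,2)^M\}.$$
Their differences include every $v$ with $v_j=\|v\|_\infty=1$. Translate the $D$ pairs to make them disjoint. Then scale and translate their union into the simplex $\{p\in\mathbb R^D:p_j>0,\ \sum p_j<1\}$. The resulting set has a secant in every direction. It is an injective, locally affine image of a union $\mathcal U$ of $2D$ open cubes in $\mathbb R^M$.

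Let sensor 1 observe a symbol in $\{0,\dots,D\}$, with probability $p_j$ for $j\ge1$. Let the other sensors observe constants. Every $h$ is then affine in $p$. If $d\le2M$, its linear part annihilates some secant, so $h$ is not injective. ∎

**Remark 3.** Theorem 2 covers $z_n=f_n(\theta)+\zeta_n$ whenever $(f_1,\dots,f_N)$ is injective and locally Lipschitz, for any known noise law, including laws with no mean. For zero-mean noise, [1] uses dimension $\sum_nM_n$. If the noise is known only to have mean zero, our proof with the coordinates of $z$ as the $T_k$ gives linear statistics of dimension $2M+1$.

### B. Recovering the Parameter

In [1] the estimate is obtained from a measurable extension of $h^{-1}$. This suffices when $d=M$, by invariance of domain. When $d>M$, the iterates can lie off $h(\mathcal U)$, and $h^{-1}$ can be discontinuous, as for a figure-eight curve. We use a minimum-distance sieve instead.

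Given $y$, let $k$ be the least index with $\operatorname{dist}(y,h(K_k))\le1/\log(i+2)$, or $k=1$ if there is none. Let $\Phi_i(y)$ be the lexicographically first minimizer of $\|y-h(\cdot)\|$ on $K_{k+1}$. Write $h^*=h(\theta^*)$.

**Lemma 4.** Let $h$ be continuous and injective. Uniformly over $\|r\|\le1/\log(i+2)$, we have $\Phi_i(h^*+r)\to\theta^*$ as $i\to\infty$. If $h$ has at $\theta^*$ a derivative $H$ of rank $M$, then, with the same uniformity,
$$\Phi_i(h^*+r)-\theta^*=H^+r+o(\|r\|).$$

*Proof.* Let $k^*$ be the least index with $\theta^*\in K_{k^*}$. The point $h^*$ is at positive distance from $h(K_k)$ for $k<k^*$. So the selected index is $k^*$ for all large $i$, and $x=\Phi_i(h^*+r)$ satisfies $\|h(x)-h^*\|\le2\|r\|$. Since $h$ is a homeomorphism on $K_{k^*+1}$, $x\to\theta^*$.

Under the rank condition, $\|x-\theta^*\|=O(\|r\|)$. The point $\theta^*+H^+r$ eventually lies in $K_{k^*+1}$, and comparing $x$ with it gives
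$$\|r-H(x-\theta^*)\|\le\|r-HH^+r\|+o(\|r\|).$$
By Pythagoras' theorem, $\|H(x-\theta^*-H^+r)\|^2=o(\|r\|^2)$. ∎

## III. Algorithm $\mathcal{NLU}$: Almost Sure Convergence

### A. Algorithm and Assumptions

Let $N\geq2$, $J(i)=(g_n(z_n(i)))_{n\le N}$, and $m=\mathbb EJ(i)$, so that $m_{\rm avg}=h^*$. From a deterministic initial state, $\mathcal{NLU}$ runs
$$y(i+1)=y(i)-\beta_i\,[L(i)y(i)-\xi(i)]-\alpha_i\,[y(i)-J(i)],\qquad \xi(i)=\psi(i)+w(i).\tag{3}$$
Here $L(i)$ is the Laplacian of the simple undirected graph of links active at time $i$. The vector $\psi_n(i)$ is the sum of the quantization errors in the messages $y_l(i)$ that sensor $n$ receives, and $w_n(i)$ is its total channel noise. With $w=0$, (3) is the transformed recursion of [1]. The estimate at sensor $n$ is $x_n(i)=\Phi_i(y_n(i))$.

We assume the following throughout.

- **(A.1) Observations.** The $J(i)$ are i.i.d. and integrable.
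- **(A.2) Links and channel noise.** The pairs $(L(i),w(i))$ are i.i.d. The mean $\overline L=\mathbb EL(i)$ has $\lambda_2(\overline L)>0$, and $w(i)$ is integrable with mean zero.
- **(A.3) Independence.** The dithers are independent across messages and times. The observations, the pairs $(L(i),w(i))$, and the dithers form three independent families.

Converse statements need one more assumption.

- **(A.4) Nondegeneracy.** $m_\perp\ne0$ and $\Sigma(h^*)\ne0$.

The first part of (A.4) says that the local means are not all equal. The second always holds with subtractive dither, and otherwise holds unless $h^*\in\Delta\mathbb Z^d$.

Put $\widetilde L(i)=L(i)-\overline L$. Let $\mathcal F_i$ be generated by all variables with time index less than $i$. Let $\mathcal G_i$ be generated by $\mathcal F_i$ and the entire sequences $J,L,w$. Then $\psi$ is a bounded martingale difference sequence for $(\mathcal G_i)$, and
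$$\operatorname{Cov}(\psi_{\rm avg}(i)\mid\mathcal G_i)=N^{-2}\sum_lL_{ll}(i)\,\Sigma(y_l(i)).\tag{4}$$

### B. Main Results

We begin with the weights
$$\alpha_i=\frac a{(i+1)^{\tau_1}},\qquad\beta_i=\frac b{(i+1)^{\tau_2}},\qquad a,b>0,\quad0<\tau_1\le1,\quad\tau_2\ge0.\tag{5}$$

**Theorem 5 ($\mathcal{NLU}$: Exact almost sure rates).** Use the weights (5). Let $\delta\ge0$, with $\delta<a$ if $\tau_1=1$. If (2) holds, then almost surely
$$i^\delta\,(y_n(i)-h^*)\to0\quad\text{for all }n.\tag{6}$$
If (A.4) holds and (2) fails, the event (6) has probability zero.

Thus neither weight sequence need be square summable, and their exponents may be arbitrarily close. Both noises may have infinite variance. The pair $(\tau_1,\tau_2)=(1,3/4)$ with $a\ge1/4$ attains every $\delta<1/4$, given a moment of order $4/3$ for $J$ and of order $2$ for $w$. Condition (2) never holds with $\delta\ge1/4$.

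**Theorem 6 ($\mathcal{NLU}$: Consistency for identifiable models).** Use the weights (5) with $\tau_2<\tau_1<2\tau_2$. Let $w$ have a finite moment of some order greater than $1/\tau_2$. Then, for every $\theta^*\in\mathcal U$ and every $n$, $x_n(i)\to\theta^*$ almost surely in each of these cases:

1. The model is separably estimable, and $J$ has a finite moment of some order greater than $1/\tau_1$.
2. The model is locally Lipschitz and marginally identifiable, and the $2M+1$ bounded statistics of Theorem 2 are used.

We turn to general weights. Let $c$ be a clock with blocks $\mathcal B_j$, and let $\gamma_i\ge0$. For $\epsilon>0$, let $t_j$ be the least $t\ge0$ with $\sum_{k\in\mathcal B_j}(\gamma_k-t)_+\le\epsilon$. Define
$$v_j(\epsilon)=\sum_{k\in\mathcal B_j}\min(\gamma_k,t_j)^2 .$$
This is the sum of squared weights in the block after mass $\epsilon$ is removed from the largest ones. It is nonincreasing in $\epsilon$, and
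$$|\mathcal B_j|\Big(\min_{k\in\mathcal B_j}\gamma_k-\frac{\epsilon}{|\mathcal B_j|}\Big)_+^2\le v_j(\epsilon)\le\sum_{k\in\mathcal B_j}\gamma_k^2.\tag{7}$$
Call the pair $(c,\gamma)$ *admissible* if
$$\sum_j\exp(-\epsilon/v_j(\epsilon))<\infty\quad\text{for every }\epsilon>0,\tag{8}$$
where terms with $v_j(\epsilon)=0$ count as zero.

**Theorem 7 ($\mathcal{NLU}$: Arbitrary consensus weights).** Let $w$ be bounded. Let $\alpha$ be a clock for which the isolated sensors learn their own means, that is, (3) with $\beta\equiv0$ converges almost surely to $m$. Let $\beta_i\ge0$ be any deterministic sequence.

If $\alpha$ is $\beta$-negligible and $(\alpha,\beta)$ is admissible, then $y(i)\to\mathbf 1\otimes h^*$ almost surely. If (A.4) holds and either condition fails, this convergence has probability zero.

For example, $\alpha_i=1/(i+1)$ meets the hypothesis by the strong law of large numbers. Take $\beta_i=i^{-1/2}(\log\log i)^{-r}$ for large $i$. The blocks grow geometrically, so (7) gives $v_j(\epsilon)\asymp(\log j)^{-2r}$. Under (A.4), the algorithm therefore converges if and only if $r>1/2$.

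### C. Proofs of Theorems 5, 6, and 7

The proofs rest on three lemmas, established in the Appendices. The first is deterministic. It reduces convergence to a property of the forcing term in
$$s(i+1)=(1-\alpha_i)s(i)-\beta_iL(i)s(i)+e(i).\tag{9}$$

**Lemma 8.** Let $\alpha$ be a clock, let $\beta_i\ge0$, and let $s$ obey (9).

(a) If $s(i)\to0$, then $e_{\rm avg}$ is $\alpha$-negligible and $e$ is $(\alpha+\beta)$-negligible.

(b) Suppose $\beta$ is a clock and $e_{\rm avg}$ is $\alpha$-negligible. If $\alpha_i$, $\beta_i\widetilde L(i)$, and $e(i)$ are $\beta$-negligible, then $s(i)\to0$.

The other two lemmas decide when noise is negligible.

**Lemma 9.** Let $c$ be a clock and $\gamma_i\geq0$, both deterministic.

(a) If $(c,\gamma)$ is admissible and $X$ is a bounded martingale difference sequence, then $\gamma_iX_i$ is almost surely $c$-negligible.

(b) Suppose $(c,\gamma)$ is not admissible and $\Sigma(h^*)\ne0$. Let $y$ obey (3) with any deterministic weights, and let the $f(i)$ be $\mathcal G_0$-measurable. Then, almost surely on $\{y(i)\to\mathbf 1\otimes h^*\}$, the sequence $f(i)+\gamma_i\psi_{\rm avg}(i)$ is not $c$-negligible.

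**Lemma 10.** Let $c_i\asymp i^{-\tau_0}$ with $0<\tau_0\le1$, and let $\gamma_i=O(i^{-\tau})$ be deterministic with $\tau>\tau_0/2$. Let the $X_i$ be i.i.d. and integrable, with mean zero and $\mathbb E\|X_i\|^{1/\tau}<\infty$. Then $\gamma_iX_i$ is almost surely $c$-negligible.

*Proof of Theorem 5.* For $i\ge1$ put $s(i)=i^\delta(y(i)-\mathbf 1\otimes h^*)$, $\hat\alpha_i=(i+1)^\delta\alpha_i$, and $\hat\beta_i=(i+1)^\delta\beta_i$. Then $s$ obeys (9) with weights
$$\alpha_i'=1-(1+1/i)^\delta(1-\alpha_i),\qquad\beta_i'=(1+1/i)^\delta\beta_i$$
and forcing
$$e(i)=\hat\alpha_i(J(i)-m)+\hat\beta_iw(i)+\hat\beta_i\psi(i)+\hat\alpha_im_\perp.\tag{10}$$
We have $\beta_i'\asymp i^{-\tau_2}$. We also have $\alpha'_i\asymp i^{-\tau_1}$, using $\delta<a$ when $\tau_1=1$.

A block of $\alpha'$ that starts at time $p$ has length of order $p^{\tau_1}$. Apply (7) to $(\alpha',\hat\beta)$. If $\delta<\tau_2-\tau_1/2$, then $v_j(\epsilon)$ decays at least polynomially in $j$. Otherwise it is eventually bounded away from zero. Hence
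$$(\alpha',\hat\beta)\text{ is admissible}\iff\delta<\tau_2-\tau_1/2.\tag{11}$$

*Sufficiency.* Under (2), $\tau_1-\delta>\tau_2\ge\tau_2-\delta>\tau_1/2$. By Lemma 10, the first two terms of (10) and the sequence $\beta_i'\widetilde L(i)$ are almost surely $\alpha'$-negligible. So is the third term, by (11) and Lemma 9(a). Since $\alpha_i'=o(\beta_i')$, all of these, and $\alpha'$ itself, are $\beta'$-negligible. The last term of (10) is $o(\beta_i')$ and has network average zero. Lemma 8(b) gives (6).

*Necessity.* Suppose (A.4) holds and $\{s(i)\to0\}$ has positive probability. We derive (2) in three steps.

**(I)** On this event $y(i)\to\mathbf 1\otimes h^*$, and $e_{\rm avg}$ is $\alpha'$-negligible by Lemma 8(a). Lemma 9(b) and (11) force $\delta<\tau_2-\tau_1/2$. In particular, $\hat\beta_i\to0$.

**(II)** Lemma 8(a), applied to single times, gives $e(i)\to0$ on the event. So the independent vectors
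$$Y_i=\hat\alpha_i(J(i)-\mathbf 1\otimes h^*)+\hat\beta_iw(i)$$
tend to zero with positive probability. By the second Borel–Cantelli lemma, $\sum_i\mathbb P(\|Y_i\|>\epsilon)<\infty$ for all $\epsilon>0$. By independence,
$$\mathbb P(\|Y_i\|>\epsilon)\ge\mathbb P(\hat\alpha_i\|J-\mathbf 1\otimes h^*\|>2\epsilon)\;\mathbb P(\hat\beta_i\|w\|\le\epsilon),$$
and the last factor tends to $1$. This gives the first bound below, and the triangle inequality then gives the second:
$$\sum_i\mathbb P(\hat\alpha_i\|J-\mathbf 1\otimes h^*\|>2\epsilon)<\infty,\qquad\sum_i\mathbb P(\hat\beta_i\|w\|>3\epsilon)<\infty .$$
Since $J-\mathbf 1\otimes h^*$ has mean $m_\perp\neq0$, the first bound forces $\delta<\tau_1$. The two bounds are then equivalent to the two moment conditions in (2).

**(III)** Suppose $\delta\ge\tau_1-\tau_2$. Then $\hat\alpha$ is a clock with $\alpha_i'+\beta_i'=O(\hat\alpha_i)$, so $e$ is $\hat\alpha$-negligible on the event. The first term of (10) is $\hat\alpha$-negligible by Lemma 10 with $\tau_0=\tau=\tau_1-\delta$. By (I), (II), and Lemmas 9(a) and 10, the second and third terms are $\alpha'$-negligible, hence $\hat\alpha$-negligible. Therefore $\hat\alpha_im_\perp$ is $\hat\alpha$-negligible. This contradicts $m_\perp\ne0$. ∎

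*Proof of Theorem 6.* In both cases (2) holds for all small $\delta>0$. Apply Theorem 5 and Lemma 4. ∎

*Proof of Theorem 7.* The error $y(i)-\mathbf 1\otimes h^*$ obeys (9) with $e(i)=\alpha_i(J(i)-m)+\beta_i\xi(i)+\alpha_im_\perp$. Lemma 8(a), applied to the isolated recursion centered at $m$, shows that the first term is almost surely $\alpha$-negligible.

If $(\alpha,\beta)$ is not admissible and (A.4) holds, convergence has probability zero by Lemmas 8(a) and 9(b).

Now let $(\alpha,\beta)$ be admissible. By Lemma 9(a), $\beta_i\xi(i)$ and $\beta_i\widetilde L(i)$ are $\alpha$-negligible. The same lemma, applied to independent fair signs, shows that $\beta_i\to0$. If $\alpha$ is $\beta$-negligible, then $\sum\beta_i=\infty$, and Lemma 8(b) gives convergence.

If $\alpha$ is not $\beta$-negligible, there are intervals $I_j$ receding to infinity with $\beta(I_j)$ bounded and $\alpha(I_j)\ge\epsilon>0$. Shorten them so that $\epsilon\le\alpha(I_j)\le2\epsilon$. Then $\sum_{I_j}e=\alpha(I_j)m_\perp+o(1)$ almost surely. Under (A.4), Lemma 8(a) rules out convergence. ∎

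## IV. Algorithm $\mathcal{NLU}$: Asymptotic Normality and Optimal Weights

In this section $J$ and $w$ have finite second moments. Define
$$u=\overline L^{+}m,\qquad B=\frac{\|u\|^2}N,\qquad Q=\operatorname{Cov}(w_{\rm avg})+\frac{\sum_l\overline L_{ll}}{N^2}\,\Sigma(h^*),\qquad\sigma^2=\operatorname{tr}Q .$$
Thus $\overline Lu=m_\perp$ and $u_{\rm avg}=0$. The mean-square error per sensor is $\mathcal E(i)=N^{-1}\mathbb E\|y(i)-\mathbf 1\otimes h^*\|^2$.

### A. Asymptotic Normality

**Theorem 11 ($\mathcal{NLU}$: Limit law).** Use the weights (5) with $\tau_2<\tau_1<2\tau_2$. Then $\mathcal E(i)\to0$.

Put $\kappa=2$ if $\tau_1<1$, and $\kappa=2-(2\tau_2-1)/a$ if $\tau_1=1$. If $\kappa>0$, then
$$y_n(i)-h^*=\frac{\alpha_i}{\beta_i}\,u_n+\frac{\beta_i}{\sqrt{\alpha_i}}\,Z(i)+R_n(i),\tag{12}$$
where $Z(i)$ is common to all sensors and
$$Z(i)\Longrightarrow\mathcal N(0,Q/\kappa),\qquad\mathbb E\|Z(i)\|^2\to\sigma^2/\kappa,\qquad\mathbb E\|R_n(i)\|^2=O\big((\alpha_i/\beta_i)^4+\beta_i\big).$$

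The remainder bound is $o(\alpha_i^2/\beta_i^2+\beta_i^2/\alpha_i)$. So the Gaussian term sets the scale of the error when $\tau_2<3\tau_1/4$, and the bias term does so when $\tau_2>3\tau_1/4$. If $H$ has rank $M$, Lemma 4 transfers (12) to the parameter. In the balanced case $\tau_2=3\tau_1/4$,
$$i^{\tau_1/4}(x_n(i)-\theta^*)\Longrightarrow\mathcal N\Big(\frac abH^+u_n,\ \frac{b^2}{a\kappa}H^+Q(H^+)^T\Big).$$

*Proof.* Put $\rho_i=\alpha_i/\beta_i$, $\lambda=\lambda_2(\overline L)$, and $R(i)=y_\perp(i)-\rho_iu$. Since $\beta_i\rho_i\overline Lu=\alpha_im_\perp$,
$$R(i+1)=\big((1-\alpha_i)I-\beta_i\overline L\big)R(i)+\big((1-\alpha_i)\rho_i-\rho_{i+1}\big)u+X(i),$$
where
$$X(i)=-\beta_i\widetilde L(i)(R(i)+\rho_iu)+\alpha_i(J(i)-m)_\perp+\beta_i\xi_\perp(i).$$
Let $r_i=\mathbb E\|R(i)\|^2$. The term $X(i)$ is an $(\mathcal F_i)$-martingale difference with second moment $O(\beta_i^2(1+r_i))$. The coefficient of $u$ is $O(\alpha_i\rho_i)=O(\beta_i\rho_i^2)$. For large $i$, the matrix acting on $R(i)$ contracts it by a factor at most $1-\lambda\beta_i$.

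Use the inequality $((1-t)x+x')^2\le(1-t)x^2+x'^2/t$ with $t=\lambda\beta_i$. For large $i$ it gives
$$r_{i+1}\le(1-\lambda\beta_i/2)\,r_i+O\big(\beta_i(\rho_i^4+\beta_i)\big).$$
Since $\tau_2<1$, (C.2) yields the bound on $R$.

The network average obeys
$$y_{\rm avg}(i+1)-h^*=(1-\alpha_i)(y_{\rm avg}(i)-h^*)+\alpha_i(J_{\rm avg}(i)-h^*)+\beta_i\xi_{\rm avg}(i).\tag{13}$$
Write its last two terms as $\beta_i\zeta(i)$. Then $\zeta$ is a martingale difference sequence, and $\|\zeta(i)\|^2$ is uniformly integrable. As $\beta_i^2=o(\alpha_i)$, (C.1) gives $y_{\rm avg}(i)\to h^*$ in mean square. Hence $\mathcal E(i)\to0$. By (4) and the bounded continuity of $\Sigma$, it follows that $\operatorname{Cov}(\zeta(i)\mid\mathcal F_i)\to Q$ in $L^1$.

Set $Z(i)=(\sqrt{\alpha_i}/\beta_i)(y_{\rm avg}(i)-h^*)$, so that (12) holds. With deterministic $o(1)$ terms, (13) becomes
$$Z(i+1)=\big(1-(\kappa/2+o(1))\alpha_i\big)Z(i)+(1+o(1))\sqrt{\alpha_i}\,\zeta(i).$$
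Thus $Z(i)$ is a vanishing initial term plus $\sum_{k<i}c_{ik}\zeta(k)$, with deterministic $c_{ik}$. By (C.1), $\sum_kc_{ik}^2\to1/\kappa$. Also $|c_{ik}|\le C\sqrt{\alpha_k}$, and $c_{ik}\to0$ for fixed $k$, so $\max_k|c_{ik}|\to0$.

The summed conditional covariances therefore tend to $Q/\kappa$ in $L^1$, which gives the limit of $\mathbb E\|Z(i)\|^2$. Uniform integrability gives the Lindeberg condition. These are the two hypotheses of the martingale central limit theorem [21, Corollary 3.1], and the result follows. ∎

### B. Optimal Weights

The next theorem shows that irregular or oscillating weights cannot improve on the best power law.

**Theorem 12 ($\mathcal{NLU}$: Optimal mean-square error).** Assume (A.4). For all deterministic $\alpha_i,\beta_i\ge0$ with $\sum\alpha_i=\infty$,
$$\limsup_{i\to\infty}\sqrt i\;\mathcal E(i)\ \ge\ \sqrt{2B\sigma^2}.$$
Equality holds, with a limit, for $\alpha_i=\frac1{2(i+1)}$ and $\beta_i=\big(\frac B{8\sigma^2}\big)^{1/4}(i+1)^{-3/4}$.

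*Proof.* For $a=1/2$ and $(\tau_1,\tau_2)=(1,3/4)$ we have $\kappa=1$. Theorem 11 gives $\sqrt i\,\mathcal E(i)\to B/(4b^2)+2\sigma^2b^2$. At the stated $b$ this equals $\sqrt{2B\sigma^2}$.

Suppose some weights give a smaller limit superior. Put
$$V_i=\mathbb E\|y_{\rm avg}(i)-h^*\|^2,\qquad\mu(i)=\mathbb Ey_\perp(i),\qquad D_i=\frac{u^T\mu(i)}{\|u\|^2},\qquad\pi_i=1-\frac{(\overline L^+u)^T\mu(i)}{\|u\|^2}.$$
By the Jensen and Cauchy–Schwarz inequalities, $\mathcal E(i)\ge V_i+BD_i^2$. Consequently
$$V_iD_i^2\le\mathcal E(i)^2/(4B).\tag{14}$$
Since $\mathcal E(i)\to0$, we have $\pi_i\to1$ and $\sigma_i^2:=\mathbb E\|\xi_{\rm avg}(i)\|^2\to\sigma^2$.

Taking expectations in (3) gives $\mu(i+1)=(1-\alpha_i)\mu(i)-\beta_i\overline L\mu(i)+\alpha_im_\perp$. The three terms on the right of (13) are orthogonal. These two facts give
$$\pi_{i+1}=(1-\alpha_i)\pi_i+\beta_iD_i,\qquad V_{i+1}\ge(1-\alpha_i)^2V_i+\sigma_i^2\beta_i^2.\tag{15}$$
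For large $i$ put $W_i=V_i/\pi_i^2$ and $t=\beta_i/\pi_{i+1}$. Eliminating $\alpha_i$ from (15), and then minimizing over $t$, gives
$$W_{i+1}\ge(1-tD_i)^2W_i+\sigma_i^2t^2\ge\frac{W_i}{1+W_iD_i^2/\sigma_i^2}.\tag{16}$$
The right side no longer involves the weights.

If $\beta_i$ were eventually zero, (15) and $\pi_i\to1$ would force $\sum\alpha_i<\infty$. So $W_i>0$ at arbitrarily late times, and by (16) at all late times. By (14) and our supposition, there is $c<1/2$ with $W_iD_i^2/\sigma_i^2\le c/i$ for large $i$. Then (16) gives $W_i\ge c'i^{-c}$ for some $c'>0$. This contradicts $V_i\le\mathcal E(i)=O(i^{-1/2})$. ∎

**An example.** Two sensors each observe one coordinate of $\theta^*\in\mathbb R^2\setminus\{0\}$ in zero-mean noise. Their link is active with probability $p$, the dither is subtractive, and $w=0$. Take $g_1=(2z_1,0)$ and $g_2=(0,2z_2)$, so that $h(\theta)=\theta$. Then $B=\|\theta^*\|^2/(4p^2)$ and $\sigma^2=p\Delta^2/12$. The optimal weights give $\mathcal E(i)\sim\Delta\|\theta^*\|/\sqrt{24\,p\,i}$. The observation noise does not affect this leading term.

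### C. Local Extrapolation

Theorem 12 concerns the current iterate. A sensor does much better by also using one earlier iterate. Fix $\eta>0$ and set
$$\Gamma_i=(\log(i+2))^{1+\eta},\qquad c_i=\Gamma_{i+1}-\Gamma_i,\qquad\alpha_i=\frac{c_i}{\Gamma_{i+1}},\qquad\beta_i=\frac{c_i\Gamma_i}{\Gamma_{i+1}}.\tag{17}$$
For $i\geq2$, let $i'$ be the largest power of $2$ not exceeding $i/2$, and define
$$\hat y_n(i)=\frac{\Gamma_i\,y_n(i)-\Gamma_{i'}\,y_n(i')}{\Gamma_i-\Gamma_{i'}}.$$
The recursion and the messages are still those of (3). Each sensor stores two extra vectors. It needs no knowledge of the network, the noise levels, or a time horizon.

**Theorem 13 ($\mathcal{NLU}$: Nearly centralized rate).** With the weights (17),
$$\mathbb E\|\hat y_n(i)-h^*\|^2=O\big((\log i)^{2+2\eta}/i\big)\quad\text{for every }n.$$
If $H$ has rank $M$, then $\Phi_i(\hat y_n(i))-\theta^*=O_{\mathbb P}\big((\log i)^{1+\eta}/\sqrt i\big)$.

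*Proof.* The sequence $s(i)=\Gamma_i(y(i)-\mathbf 1\otimes h^*)$ satisfies
$$s(i+1)=s(i)-c_iL(i)s(i)+c_i(J(i)-\mathbf 1\otimes h^*)+c_i\Gamma_i\xi(i),$$
and $c_i\sim(1+\eta)(\log i)^\eta/i$. So $s_{\rm avg}$ is a martingale, and $\mathbb E\|s_{\rm avg}(i)-s_{\rm avg}(i')\|^2=O(ic_i^2\Gamma_i^2)$.

The vector $R(i)=s_\perp(i)-u$ obeys
$$R(i+1)=(I-c_i\overline L)R(i)+c_i\big[-\widetilde L(i)(R(i)+u)+(J(i)-m)_\perp+\Gamma_i\xi_\perp(i)\big].$$
The bracket is a martingale difference. Hence $r_i=\mathbb E\|R(i)\|^2$ eventually satisfies $r_{i+1}\le(1-\lambda_2(\overline L)c_i)r_i+O(c_i^2\Gamma_i^2)$. Since $ic_i\to\infty$, (C.2) gives $r_i=O(c_i\Gamma_i^2)$.

Now $\hat y_n(i)-h^*=(s_n(i)-s_n(i'))/(\Gamma_i-\Gamma_{i'})$, and the bias $u_n$ cancels in the numerator. The denominator is of order $ic_i$. The mean-square error is therefore
$$O\Big(\frac{ic_i^2\Gamma_i^2+c_i\Gamma_i^2}{i^2c_i^2}\Big)=O(\Gamma_i^2/i).$$
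The last claim follows from Lemma 4. ∎

## V. Conclusion

For locally Lipschitz models, separable estimability is the same as marginal identifiability, and messages of dimension $2M+1$ suffice. The almost sure polynomial rates of $\mathcal{NLU}$ are described exactly by (2). Its error consists of a bias of order $\alpha_i/\beta_i$, caused by differences among the sensors, and a Gaussian term of order $\beta_i/\sqrt{\alpha_i}$, caused by the links. The conflict between them limits the iterates to mean-square error $\sqrt{2B\sigma^2/i}$, and local extrapolation removes the bias.

Two matters are not settled here. Theorem 13 falls short of the centralized order $1/i$ by a logarithmic factor, and we do not determine whether other local processing of the same iterates can remove it. Also, Theorem 2 does not control the conditioning of $h$, so the best choice of $2M+1$ statistics remains open.

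## Appendix A: Proof of Lemma 8

(a) Summing (9) over $I=[p,q)$ gives
$$\sum_{k\in I}e(k)=s(q)-s(p)+\sum_{k\in I}\big(\alpha_kI+\beta_kL(k)\big)s(k).$$
Since $\|L(k)\|\le N$, this tends to zero when $p\to\infty$ with $\alpha(I)+\beta(I)$ bounded. Taking network averages removes the Laplacian term and gives the claim for $e_{\rm avg}$.

(b) Both $s_{\rm avg}$ and $s_\perp$ obey a recursion $v(i+1)=v(i)-A(i)v(i)+f(i)$. For $s_{\rm avg}$, take $A(i)=\alpha_iI$, $c=\alpha$, and $\overline A=I$. For $s_\perp$, work on the subspace of average zero and take $A(i)=\alpha_iI+\beta_iL(i)$, $c=\beta$, and $\overline A=\overline L$. In each case $\overline A$ is symmetric with spectrum in $[\lambda,N]$ for some $\lambda>0$. The sequences $f(i)$ and $A(i)-c_i\overline A$ are $c$-negligible.

Put $t=\lambda/(72N^2)$. Cut the late times into consecutive intervals $I=[p,q)$ with $t\le c(I)\le2t$. Eventually $\sum_I\|A(k)\|\le3Nt$. Let $\epsilon_p\to0$ bound the partial sums within $I$ of the two negligible sequences.

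The quantity $S=\max_{p\le k\le q}\|v(k)-v(p)\|$ satisfies $S\le3Nt(\|v(p)\|+S)+\epsilon_p$. Hence $S\le6Nt\|v(p)\|+2\epsilon_p$. Moreover,
$$v(q)=v(p)-c(I)\overline Av(p)-\sum_I(A(k)-c_k\overline A)v(p)-\sum_IA(k)(v(k)-v(p))+\sum_If(k).$$
For large $p$ this gives
$$\|v(q)\|\le(1-\lambda t+\epsilon_p+18N^2t^2)\|v(p)\|+2\epsilon_p\le(1-\lambda t/2)\|v(p)\|+2\epsilon_p .$$
So $v\to0$ along the endpoints. The bound on $S$ extends this to all times. ∎

## Appendix B: Proof of Lemma 9

(a) Work coordinatewise, with $|X_k|\le K$. On $\mathcal B_j$ write $\gamma_k=(\gamma_k-t_j)_++\min(\gamma_k,t_j)$. The first part contributes at most $K\epsilon$ to any partial sum. By the maximal Azuma–Hoeffding inequality, the partial sums of the second part exceed $K\sqrt{2\epsilon}$ in absolute value with probability at most $2\exp(-\epsilon/v_j(\epsilon))$. Apply the Borel–Cantelli lemma, and let $\epsilon\downarrow0$ along a sequence.

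(b) We show that the noise moves by a fixed amount in infinitely many blocks.

**Step 1: a lower bound on the variance.** Choose a coordinate in which the diagonal entry $\varsigma$ of $\Sigma(h^*)$ is positive, and work in that coordinate. Choose a neighborhood $O$ of $\mathbf 1\otimes h^*$ on which this entry of every $\Sigma(y_l)$ is at least $\varsigma/2$.

If $y(i)\in O$, let $X_i$ be the chosen coordinate of $\psi_{\rm avg}(i)$. Otherwise let $X_i$ be $\sqrt\varsigma/N$ times an independent fair sign, which we adjoin to $\mathcal G_{i+1}$. Then $X$ is a bounded martingale difference sequence. By (4),
$$\mathbb E[X_i^2\mid\mathcal G_i]\ge\varsigma N^{-2}\chi_i,\qquad\chi_i=\mathbb 1\{L(i)\ne0\}.$$
The $\chi_i$ are i.i.d. and $\mathcal G_0$-measurable, with mean $p>0$.

**Step 2: one interval.** For an interval $I$, put $\ell_I=(\sum_I\gamma_k^2)^{1/2}$ and $S_I=\sum_I\gamma_kX_k$. Call $I$ *good* if $\sum_I\gamma_k^2\chi_k\ge p\ell_I^2/2$. This sum lies in $[0,\ell_I^2]$ and has mean $p\ell_I^2$, so $I$ is good with probability at least $p/2$.

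Let $I$ be good with $\ell_I>0$, and condition on $\mathcal G_{\min I}$. Then $S_I$ has mean zero and second moment of order $\ell_I^2$. By Burkholder's inequality its fourth moment is $O(\ell_I^4)$. Hölder's inequality gives $\mathbb E|S_I|\ge(\mathbb ES_I^2)^{3/2}/(\mathbb ES_I^4)^{1/2}$. Hence the positive and negative parts of $S_I$ each have mean at least a constant times $\ell_I$. By the Paley–Zygmund inequality, there is $\varrho\in(0,1)$, independent of $I$, such that for each sign
$$\mathbb P(\pm S_I\ge\varrho\,\ell_I\mid\mathcal G_{\min I})\ge\varrho\quad\text{when $I$ is good}.\tag{18}$$
This also holds trivially when $\ell_I=0$.

**Step 3: partitioning a block.** Let $\epsilon\le1/2$ and $v=v_j(\epsilon)>0$. We claim that $\mathcal B_j$ splits into $r_j$ consecutive intervals with
$$r_j\le1+2\epsilon/v,\qquad\sum_I\ell_I\ge\epsilon.\tag{19}$$
Since $t_j>0$, we have $\sum_{\mathcal B_j}(\gamma_k-t_j)_+=\epsilon$.

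If $t_j^2>v^2/\epsilon$, at most $v/t_j^2<\epsilon/v$ indices have $\gamma_k>t_j$. Make each of them a single interval, and take the gaps as the remaining intervals. This gives (19).

If $t_j^2\le v^2/\epsilon$, end an interval as soon as its mass $\nu_I=\sum_I\min(\gamma_k,t_j)^2$ reaches $v^2/\epsilon$. There are at most $1+\epsilon/v$ intervals, and each has $\nu_I\le2v^2/\epsilon$. Therefore
$$\sum_I\ell_I\ge\sum_I\sqrt{\nu_I}\ge\frac v{\sqrt{2v^2/\epsilon}}=\sqrt{\epsilon/2}\ge\epsilon .$$

**Step 4: infinitely many deviations.** Suppose the series (8) diverges at $\epsilon_0$. Put $C=2\log(2/(p\varrho))>1$ and $\epsilon=\min(1/2,\epsilon_0/C)$. Consider only blocks with $v_j(\epsilon)>0$. Since $v_j(\epsilon)\ge v_j(\epsilon_0)$, (19) gives
$$\sum_j(p\varrho/2)^{r_j}\ge\frac{p\varrho}2\sum_j\exp(-\epsilon_0/v_j(\epsilon_0))=\infty .$$

Let $A_j$ be the event that all intervals of $\mathcal B_j$ are good. The $A_j$ are independent, and $\mathbb P(A_j)\ge(p/2)^{r_j}$. A sum of independent $[0,1]$-valued variables whose means have infinite sum diverges almost surely. Hence $\sum_j\varrho^{r_j}\mathbb 1_{A_j}=\infty$ almost surely.

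Let $\iota_j\in\{\pm1\}$ be the sign of the chosen coordinate of $\sum_{\mathcal B_j}f$, with $\iota_j=1$ at zero. It is $\mathcal G_0$-measurable. Let $E_j$ be the event that $\iota_jS_I\ge\varrho\,\ell_I$ for all intervals $I$ of the partition of $\mathcal B_j$. Successive conditioning in (18) gives $\mathbb P(E_j\mid\mathcal G_{\min\mathcal B_j})\ge\varrho^{r_j}\mathbb 1_{A_j}$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_j$ occur almost surely.

On $E_j$ we have $|\sum_{\mathcal B_j}(f(k)+\gamma_kX_k)|\ge\varrho\epsilon$ in the chosen coordinate. On $\{y(i)\to\mathbf 1\otimes h^*\}$, $X_k$ eventually equals that coordinate of $\psi_{\rm avg}(k)$. This proves (b). ∎

## Appendix C: Proof of Lemma 10

Work coordinatewise. If $\tau>1$, the series $\sum\gamma_kX_k$ converges absolutely almost surely. Otherwise put $p=1/\tau\ge1$ and $X_k'=X_k\mathbb 1\{|X_k|\le k^\tau\}$. Since $\mathbb E|X|^p<\infty$, almost surely $X_k=X_k'$ for all large $k$. Also
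$$|\gamma_k\mathbb EX_k'|\le Ck^{-1}\,\mathbb E\big[|X|^p\,\mathbb 1\{|X|>k^\tau\}\big]=o(c_k),$$
so the means are $c$-negligible.

It remains to treat $Y_k=\gamma_k(X_k'-\mathbb EX_k')$. For every $r>p$,
$$\sum_k\mathbb E|Y_k|^r\le C\,\mathbb E\Big[|X|^r\sum_{k\ge\max(1,|X|^p)}k^{-r/p}\Big]\le C'(1+\mathbb E|X|^p).\tag{20}$$
If $p<2$, take $r=2$. Then $\sum Y_k$ converges almost surely, which suffices.

If $p\ge2$, then $\sum_{\mathcal B_j}\mathbb EY_k^2=O(j^{\tau_0-2\tau})$. Let $Y_j^*$ be the largest absolute partial sum within $\mathcal B_j$. The Doob and Rosenthal inequalities give
$$\mathbb E(Y_j^*)^r\le C\Big(j^{-r(2\tau-\tau_0)/2}+\sum_{k\in\mathcal B_j}\mathbb E|Y_k|^r\Big).$$
For large $r$ this is summable in $j$, by (20). Hence $Y_j^*\to0$ almost surely. ∎
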